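# The Smallest AoI Violation Probability over All Preemption Rules in a Many-Source Status Update System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. minimized the maximal age of information (AoI) violation probability of $N$ Poisson sources that share a total arrival rate $\lambda$ and a bufferless exponential server of rate $\mu$, when every arrival preempts. We determine how far their optimum can be improved if the preemption rule is also free. For thresholds $w_i$, let $T=(\sum_i1/w_i)^{-1}$ and $n=\min_i w_i/T$. If $\lambda,\mu$ are fixed, $n\to\infty$ and $T=o(\sqrt n)$, the optimum over all allocations and causal rules is $(1+o(1))\varepsilon$, where
$$\frac{1-\varepsilon}{\mu}+\frac{\ln(1/\varepsilon)}{\lambda}=T .$$
Their scheme obeys, to first order, the same equation with $1-\varepsilon$ replaced by $\ln(1/\varepsilon)$. We also find the limit for every buffer of size $o(n)$. Finally, for the bufferless system with comparable thresholds and $T$ bounded below, we show that their exponent cannot be improved with $o(N/T)$ bits of control memory, and that this order is tight.

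## I. Introduction

Many Internet of things devices carry several sensors and one transmitter. The freshness of the data they deliver is measured by the AoI [2]. When each stream has a deadline, the relevant quantity is the probability that its AoI exceeds a threshold.

The average AoI of the multi-source M/G/1/1 queue with global preemption, where every arrival replaces the update in service, was derived in [3]. Zhang et al. [1] obtained the violation probabilities of this queue. For exponential service, they proved that allocating the arrival rates to minimize the maximal violation probability is a convex problem.

Other multi-source works let the preemption probability depend on the pair of sources [4], on the source in service [5], or on the elapsed service time [6]. The authors of [7] studied age distributions and rate allocation with several servers. Each of these works analyzes a prescribed family of rules.

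Tail criteria were optimized over all causal preemption rules in [8], for one source. For several sources, maximum-age-first service is optimal under synchronized arrivals and symmetric penalties [9]. The average AoI under independent slotted arrivals was optimized in [10], and peak-age violations of periodic sources were studied in [11].

### A. Motivations and Novelty

Global preemption discards an urgent update as readily as a redundant one, so the optimum of [1] should be improvable. To measure the possible gain, we need a lower bound that covers every rule and every allocation, with independent arrivals and unequal thresholds. We know of no earlier sharp bound of this kind. Ours starts from a level-crossing description of the AoI, as in [1], [12], [13]. The new step is to compare all sources at a common quantile of their age distributions. The matching rule applies the maximum-age-first idea within groups.

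We also ask how much the transmitter must remember. The closest results we know concern other problems. Alon, Gurel-Gurevich and Lubetzky [14] showed that $k$ choices help in placing $N$ balls in $N$ bins once the memory reaches order $N/k$. Raz and Zhan [15] proved a time-space tradeoff for a coupon collector who must be certain of having finished. Our transmitter need not certify anything. We borrow the device of cutting a computation into short segments from [15], [16].

### B. Contributions and Organization

For Poisson sources, exponential service and fixed $\lambda,\mu$, the contributions are as follows.

- We find the optimal maximal violation probability within a factor $1+o(1)$ when $n\to\infty$, $T=o(\sqrt n)$ and the transmitter holds $o(n)$ updates. The lower bound needs no restriction on $T$.
- In the bufferless case, as $T$ grows in this range, the decay rate in $T$ rises from $\lambda\mu/(\lambda+\mu)$ in [1] to $\lambda$. The best prefactor is exactly $e^{\lambda/\mu}$.
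- In the bufferless case with thresholds within a constant factor and $\Omega(1)\le T=o(\sqrt N)$, the optimum with $b$ bits of memory is $\exp(-\lambda T+\Theta(\min\{T,1+N/b\}))$.

Section II gives the model. Sections III and IV treat unrestricted and memory-limited rules. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

Source $i\in\{1,\dots,N\}$ has a threshold $w_i>0$ and generates updates as an independent Poisson process of rate $\lambda_i>0$, where $\sum_i\lambda_i=\lambda$. The transmitter holds at most $B$ updates, including the one in service. The model of [1] has $B=1$. Service is exponential: at each tick of an independent Poisson clock of rate $\mu$, the update in service, if any, is delivered.

A *rule* decides which updates to keep and which to serve. It may use the entire past and may randomize. The system is in steady state: all processes are jointly stationary, and future arrivals and ticks are independent of the past. The AoI $\Delta_i(t)$ is $t$ minus the latest generation time among the delivered updates of source $i$.

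**Definition 1.** The maximal violation probability is $P_{\rm M}=\max_i\Pr\{\Delta_i>w_i\}$. Its infimum over all allocations and rules is $\varepsilon_B^*$. Its minimum over allocations under global preemption with $B=1$, the value of Problem $\mathcal P_2$ in [1], is $\varepsilon_{\rm GP}$.

The rates $\lambda,\mu$ are fixed, and implied constants may depend on them. Put
$$\rho=\frac\lambda\mu,\quad \nu=\frac{\lambda\mu}{\lambda+\mu},\quad T=\Big(\sum_i\frac1{w_i}\Big)^{-1},\quad \pi_i=\frac T{w_i},\quad n=\frac1{\max_i\pi_i}.$$
The weights $\pi_i$ sum to one, and $n$ is the effective number of sources. Equal thresholds $w$ give $n=N$ and $T=w/N$.

An M/M/1/$B$ queue with arrival rate $y$ has throughput
$$\Phi_B(y)=\mu\Big(1-\frac1{\sum_{j=0}^B(y/\mu)^j}\Big).$$
For $0<\varepsilon\le1$, define
$$\tau_B(\varepsilon)=\int_\varepsilon^1\frac{dg}{\Phi_B(\lambda g)}=\frac{\ln(1/\varepsilon)}\lambda+\int_\varepsilon^1\psi_B(g)\,dg,\qquad \psi_B(g)=\frac1{\mu\sum_{j=0}^{B-1}(\rho g)^{-j}}. \tag{1}$$
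The function $\psi_B$ lies in $(0,1/\mu]$, is nondecreasing in $g$, and decreases with $B$. Let $\bar\varepsilon_B(T)$ solve $\tau_B(\varepsilon)=T$. By (1), $\ln\bar\varepsilon_B(T)$ is $\lambda$-Lipschitz in $T$.

**Lemma 1.** (i) $\Phi_B$ is increasing, concave and 1-Lipschitz, and $\Phi_B(\lambda g)\ge\nu g$ for $g\in[0,1]$.

(ii) Let $I$ be a set of sources determined by the past at time 0, with total rate $\Lambda$. Given that past, the expected number of updates generated by $I$ in $(0,h]$ that are ever delivered is at most $h\Phi_B(\Lambda)+B$.

*Proof.* See Appendix A. ∎

## III. Optimal Violation Probability over All Rules

We first express the optimum of [1] in this notation.

**Proposition 1.** For $n>1$,
$$e^{-\nu Tn/(n-1)}\le\varepsilon_{\rm GP}\le\frac n{n-1}e^{-\nu T}.$$

*Proof.* By [1, Corollary 2], $\Delta_i$ is distributed as a sum of two independent exponentials whose rates $\alpha_i\le\beta_i$ solve $s^2-(\lambda+\mu)s+\lambda_i\mu=0$. The polynomial is nonpositive at $s=\mu$, so $\mu\le\beta_i\le\lambda+\mu$ and $\alpha_i\le\lambda_i$.

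The allocation $\lambda_i=\lambda\pi_i$ gives $\alpha_i\ge\pi_i\nu$. Hence $\Pr\{\Delta_i>w_i\}\le e^{-\nu T}\mu/(\mu-\pi_i\nu)$, which gives the upper bound.

Every allocation has some $\lambda_i\le\lambda\pi_i$. For that source, $\beta_i\ge(\lambda+\mu)(1-1/n)$, so $\alpha_iw_i\le\nu Tn/(n-1)$. ∎

### A. Lower Bound

**Theorem 1.** There is a constant $C=C(\lambda,\mu)$ such that, whenever $\delta=(B/n)^{1/5}\le1/2$, every allocation and rule satisfy
$$\tau_B(P_{\rm M})\le T+C\delta\ln(1/\delta).$$
In particular, if $B/n\to0$, then $\varepsilon_B^*\ge(1-o(1))\bar\varepsilon_B(T)$, uniformly in $T$.

*Proof.* See Appendix B. ∎

### B. The Rank Rule

Let $K=\lfloor\sqrt n\rfloor$, and sort the sources so that $w_1\le\dots\le w_N$. Add fewer than $K$ copies of source 1 to make the count divisible by $K$. The copies are realized by splitting its stream at random, and its AoI is at most that of any copy.

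Cut the sorted list into groups of $K$. Let $v_j$ be the smallest threshold in group $j$, and put $T'=(\sum_jK/v_j)^{-1}$. Give every member of group $j$ the rate $\lambda T'/v_j$. The rule is as follows.

1. Each group keeps an ordered list. An arrival is marked with the position of its source, its *rank* in $\{1,\dots,K\}$.
2. The transmitter keeps the $B$ updates of smallest rank and serves the first of them. Ties favor earlier arrivals.
3. At the end of each busy period, the sources delivered in it move to the back of their lists, keeping their relative order.

**Theorem 2.** If $n\to\infty$ and $T=o(\sqrt n)$, then $\varepsilon_B^*\le(1+o(1))\bar\varepsilon_B(T)$, uniformly in $B$. For each fixed $B$, the rank rule attains this bound.

*Proof.* See Appendix C. ∎

Combining the two theorems with $\psi_1=1/\mu$ gives the main result.

**Corollary 1.** If $n\to\infty$, $T=o(\sqrt n)$ and $B=o(n)$, then $\varepsilon_B^*=(1+o(1))\bar\varepsilon_B(T)$. For the bufferless system, with $W$ the Lambert function,
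$$\varepsilon_1^*=(1+o(1))\,\frac{W(\rho e^{\rho-\lambda T})}{\rho}.$$

*Remark 1.* Instantaneous service would give the optimum $e^{-\lambda T}$. If also $T\to\infty$, then (1) shows that $\varepsilon_B^*e^{\lambda T}$ tends to $e^\rho$ for $B=1$, and to $e^\rho/(1+\rho)$ for $B=2$. For $B\to\infty$ with $B=o(n)$, the limit is $1$ if $\rho\le1$ and $e^{\rho-1}/\rho$ otherwise.

## IV. Violation Probability with Limited Memory

In this section $B=1$ and $\max_iw_i\le\kappa\min_iw_i$ for a fixed $\kappa$. Thus $1/(\kappa N)\le\pi_i\le\kappa/N$.

**Definition 2.** A *$b$-bit rule* has a register with at most $2^b$ values. Its decisions and register changes depend only on:

- the register and the source of the arriving update;
- the source and generation time of the update in service;
- the time, the past arrival epochs without source labels, and independent random bits.

The infimum of $P_{\rm M}$ over allocations and $b$-bit rules is $\varepsilon^*[b]$.

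Global preemption and the rules of [4]–[6] are 0-bit rules.

### A. Lower Bound

**Theorem 3.** For each $\delta\in(0,1/4)$ there is $c=c(\delta,\lambda,\kappa)>0$ with the following property. If $N\ge2$, $0<t\le T$ and $(1+t)(b+\ln N)\le cN$, then
$$\ln(1/\varepsilon^*[b])\le\lambda T-(\lambda-\nu)t+4\delta(1+\lambda t).$$

*Proof.* See Appendix D. ∎

### B. The Tradeoff

**Theorem 4.** Fix $T_0>0$. Let $N\to\infty$ with $T_0\le T=o(\sqrt N)$.

(i) If $b=o(N/T)$, then $\ln(1/\varepsilon^*[b])=(1+o(1))\nu T$, as for $\varepsilon_{\rm GP}$.

(ii) Uniformly in $b\ge1$, with constants depending on $\lambda,\mu,\kappa,T_0$,
$$\lambda T-\ln(1/\varepsilon^*[b])=\Theta\big(\min\{T,\,1+N/b\}\big).$$

*Proof.* See Appendix E. ∎

*Remark 2.* If also $T\to\infty$, the decay rate $\lambda$ is attained exactly when $bT/N\to\infty$. Since $T$ has the order of $\ln(1/\varepsilon)$ at violation level $\varepsilon$, the critical memory is of order $N/\ln(1/\varepsilon)$ bits. It shrinks as the target becomes stricter.

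## V. Numerical Results

The table evaluates the limiting formulas for $\mu=1$. It lists the value of $T$ needed to reach a target $\varepsilon$. With a common threshold $w$, the system supports about $w/T$ sources, so the last column is the gain in sources over [1] without any buffer.

| $\lambda$ | $\varepsilon$ | Global preemption | Optimal, $B=1$ | Optimal, $B=2$ | Gain, $B=1$ |
|---|---|---|---|---|---|
| 0.8 | $10^{-3}$ | 15.54 | 9.63 | 8.90 | 1.61 |
| 0.8 | $10^{-6}$ | 31.08 | 18.27 | 17.53 | 1.70 |
| 4 | $10^{-3}$ | 8.63 | 2.73 | 2.32 | 3.17 |
| 4 | $10^{-6}$ | 17.27 | 4.45 | 4.05 | 3.88 |

The gain tends to $1+\rho$ as $\varepsilon\to0$.

## VI. Conclusion

For many Poisson sources, exponential service and $T=o(\sqrt n)$, we found the smallest maximal AoI violation probability that any causal rule with $o(n)$ storage places can reach. In the bufferless setting of Theorem 4, the scheme of [1] has the best exponent among rules with $o(N/T)$ bits. The exact optimum for finite $N$, the constants in Theorem 4(ii), and general service laws are not settled here.

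## Appendix

### A. Proof of Lemma 1

(i) These are standard properties, and we verify them for completeness. Let $P(a)=\sum_{j=0}^Ba^j$. Concavity amounts to $2P'^2-PP''\ge0$. The coefficient of $a^{s-2}$ in this polynomial is
$$\frac14\sum_{j+k=s,\ 0\le j,k\le B}\big(s(s+2)-3(j-k)^2\big).$$
Here $j-k$ runs over $-m,-m+2,\dots,m$ for some $m\le s$, with mean square $m(m+2)/3$. So every coefficient is nonnegative. Monotonicity is clear. The rest follows from $\Phi_B(0)=0$, $\Phi_B'(0)=1$ and $\Phi_B(\lambda)\ge\Phi_1(\lambda)=\nu$.

(ii) Feed the same updates and ticks to an M/M/1/$B$ queue that is empty at time 0. Let $D,Q$ count those updates delivered and held by the rule, and let $D^*,Q^*$ be the counts for this queue. We claim that
$$D\le D^*,\qquad D+Q\le D^*+Q^*$$
at all times. Only two events need checking. At an arrival with $Q^*=B$, the first inequality preserves the second. At a tick with $Q^*=0$, the second preserves the first.

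The queue is stochastically below its stationary version, so $\mathbb ED^*(h)\le h\Phi_B(\Lambda)$. At most $B$ of the updates are delivered after time $h$. ∎

### B. Proof of Theorem 1

Write $\varepsilon=P_{\rm M}$. Let $u_i$ be the probability that the transmitter holds an update of source $i$, so that $\sum_iu_i\le B$. Call $i$ *regular* if $\lambda_i\le1/(\delta n)$ and $u_i\le\delta^2$. The other sources number at most $\lambda\delta n+B/\delta^2$, so their total weight is $O(\delta)$.

*Step 1: removing the far tail.* If source $i$ generates nothing for a time $w_i$, it violates its threshold. Thus $\varepsilon\ge e^{-\lambda_iw_i}$.

More generally, let $0\le x\le w_i$. Suppose that $\Delta_i(0)>x$, no update of $i$ is held at time 0, and none arrives in $(0,w_i-x]$. Then there is a violation at time $w_i-x$, so
$$\varepsilon\ge(\Pr\{\Delta_i>x\}-u_i)\,e^{-\lambda_i(w_i-x)}.$$
Set
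$$g_0=\max\{\varepsilon,\delta\},\qquad g_1=\min\{1,g_0+\delta^2\},\qquad x_i=w_i-\frac{\ln(g_0/\varepsilon)}{\lambda_i}\in[0,w_i].$$
Then $\Pr\{\Delta_i>x_i\}\le g_1$ for regular $i$. We have $\sum_i\pi_i^2w_i=T$, and Cauchy–Schwarz gives $\sum_i\pi_i^2/\lambda_i\ge1/\lambda$. Therefore
$$\sum_i\pi_i^2x_i\le T-\frac{\ln(g_0/\varepsilon)}\lambda. \tag{2}$$

*Step 2: quantiles.* Call an update *successful* if it is ever delivered. Its *gap* is the time between its generation and that of the previous successful update of its source. Let $r_i(x)$ be the intensity of successful updates of $i$ with gap above $x$. This function is nonincreasing and at most $\lambda_i$.

Let $G_i(x)$ be the probability that no successful update of $i$ is generated in $[-x,0]$, with $G_i(x)=1$ for $x<0$. The Palm inversion formula gives $G_i(x)=1-\int_0^xr_i(y)\,dy$ for $x\ge0$. The time since the last successful generation is at most $\Delta_i$, with equality when no update of $i$ is held. Hence
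$$G_i(x)\le\Pr\{\Delta_i>x\}\le G_i(x)+u_i. \tag{3}$$
For regular $i$ and $g\in(g_1,1)$, convexity of $G_i$ gives a unique $Q_i(g)$ with $G_i(Q_i(g))=g$. Moreover $r_i(Q_i(g))>0$, and a change of variables yields
$$x_i\ge\int_{g_1}^1\frac{dg}{r_i(Q_i(g))}. \tag{4}$$

*Step 3: the crossing rate at a common quantile.* Fix $g\in(g_1,1)$ and put $h=\delta^3n$. Let $I$ consist of the regular sources with $\Delta_i(0)>Q_i(g)-h$. By (3), a regular source belongs to $I$ with probability at most $g+\lambda_ih+u_i\le g+2\delta^2$. So the total rate $\Lambda$ of $I$ satisfies $\mathbb E\Lambda\le\lambda(g+2\delta^2)$.

Suppose a successful update of a regular source $i$ is generated in $(0,h]$ with gap above $Q_i(g)$. Every update of $i$ delivered by time 0 was then generated before $h-Q_i(g)$, so $i\in I$. Lemma 1 and Jensen's inequality give
$$\sum_{i\text{ regular}}r_i(Q_i(g))\le\mathbb E\Phi_B(\Lambda)+\frac Bh\le\Phi_B(\lambda g)+(2\lambda+1)\delta^2\le(1+O(\delta))\Phi_B(\lambda g).$$
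The last step uses $\Phi_B(\lambda g)\ge\nu\delta$.

*Step 4: integration.* By Cauchy–Schwarz,
$$\sum_{i\text{ regular}}\frac{\pi_i^2}{r_i(Q_i(g))}\ge\frac{1-O(\delta)}{\Phi_B(\lambda g)}.$$
Together with (2) and (4), this gives
$$T\ge\frac{\ln(g_0/\varepsilon)}\lambda+(1-O(\delta))\,\tau_B(g_1).$$
By (1), $\tau_B(g_1)=O(\ln(1/\delta))$ and $\tau_B(\varepsilon)\le\tau_B(g_1)+\ln(g_0/\varepsilon)/\lambda+O(\delta)$. The first claim follows. The second follows because $\ln\bar\varepsilon_B$ is $\lambda$-Lipschitz. ∎

### C. Proof of Theorem 2

It suffices to treat fixed $B$. Indeed, a transmitter may use only $B_0\le B$ places, and dominated convergence in (1) gives $\sup_{B\ge B_0}\sup_\varepsilon|\tau_{B_0}(\varepsilon)-\tau_B(\varepsilon)|\to0$ as $B_0\to\infty$. Constants below may depend on $B$.

*Step 1: rounding.* For $j\ge2$, $K/v_j$ is at most the sum of the reciprocal thresholds in group $j-1$. Since $w_1=nT$,
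$$\frac1T\le\frac1{T'}\le\frac1T+\frac{2K}{w_1}=\frac{1+2K/n}{T}.$$
Hence $0\le T-T'\le2KT/n\to0$.

Fix a group with smallest threshold $v$ and per-source rate $\alpha=\lambda T'/v\le\lambda/n$. An arrival belongs to it with probability $p=K\alpha/\lambda\le K/n$. Note that $p\to0$ and $pT\to0$.

*Step 2: cycles.* Rates are equal within each group. So the ranks of the arrivals are i.i.d. uniform, and their group labels are i.i.d. and independent of the ranks. The queue discipline uses only the ranks. Updates of rank at most $k$ form an M/M/1/$B$ queue with throughput $\phi_k=\Phi_B(\lambda k/K)$.

A *cycle* is an idle period followed by a busy period. Let $V$ be its length, $M$ its number of arrivals, and $D_k$ its number of deliveries of rank at most $k$. The pair $(V,M)$ is determined by the total occupancy. It therefore has a fixed law with a finite exponential moment, and it is independent of the ranks. Thus
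$$\mathbb ED_k=\phi_k\mathbb EV,\qquad D_k\le M,\qquad \mathbb E[D_k\mid V,M]\le\frac{Mk}K\le\frac{M\phi_k}\nu. \tag{5}$$

Call a cycle *$k$-good* if it delivers an update of our group with rank at most $k$. Given $V$ and $D_k$, it fails to be $k$-good with probability $(1-p)^{D_k}$. For $0\le\theta\le p\phi_k$, Taylor's formula and (5) give
$$\mathbb E[e^{\theta V}(1-p)^{D_k}]\le\mathbb Ee^{\theta V-pD_k}\le1-(p\phi_k-\theta)\mathbb EV+O(p^2\phi_k).$$
For a large enough constant $c$ and all large $n$, this is at most 1 at $\theta_k=p\phi_k/(1+cp)$.

Let $Y_k$ be the time from an empty system to the end of the first $k$-good cycle. The sequence
$$e^{\theta_k(V_1+\dots+V_j)}\,\mathbf 1\{\text{none of the first }j\text{ cycles is }k\text{-good}\}$$
is a supermartingale. By the maximal inequality, the cycles before the good one have total length above $x$ with probability at most $e^{-\theta_kx}$. Hence
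$$Y_k\le_{\rm st}E_k/\theta_k+V_k', \tag{6}$$
where $E_k$ is a unit exponential and $V_k'$ is the independent length of the good cycle.

A cycle is $k$-good with probability at least $p(k/K)/(1+\rho)$, as one sees from cycles with a single arrival. By (5), $\mathbb Ee^{sV_k'}\le(1+\rho)\mathbb E[Me^{sV}]=O(1)$ for a fixed small $s>0$.

*Step 3: stale sources.* Let $-v+Y_0$ be the first time from $-v$ on at which the transmitter is empty. The variable $Y_0$ also has a bounded exponential moment. Call a member of the group *stale* until the end of the first subsequent cycle that delivers it. A member that is not stale at time 0 has AoI at most $v$.

The stale members always occupy the first ranks. If there are $k$ of them at the start of a cycle, their number next drops after a time distributed as $Y_k$. So at least $u$ are stale at time 0 with probability at most $\Pr\{Y_0+\sum_{k=u}^KY_k>v\}$, where the summands are independent.

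The rule defines a finite Markov chain. From any state it can reach the empty state with any prescribed lists. Its stationary law is therefore unique and symmetric within the group. So each member has violation probability at most
$$\Pr\Big\{Y_0+\sum_{k=U}^KY_k>v\Big\}\le\Pr\{(1+cp)(Z+Z')+\alpha R>\lambda T'\}. \tag{7}$$
Here $U$ is independent and uniform on $\{1,\dots,K\}$, we used (1) and (6), and
$$Z=\sum_{k=U}^K\frac{E_k}k,\qquad Z'=\frac\lambda K\sum_{k=U}^K\psi_B(k/K)E_k,\qquad R=Y_0+\sum_{k=1}^KV_k'.$$

*Step 4: the tail.* By Rényi's representation, the sums $Z_u=\sum_{k=u}^KE_k/k$ are the decreasing order statistics of $K$ unit exponentials. In particular, $Z=Z_U$ is a unit exponential.

Let $L=\ln(1/\bar\varepsilon_B(T))$, so that $\lambda T=L+\lambda\int_{e^{-L}}^1\psi_B$. Fix $\delta>0$ and put $z=L-(\rho+4)\delta$. We show that (7) is at most $e^{-z}+e^{-\Omega(K)}$, and we may assume $z>0$.

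Each of the following holds except with probability $e^{-\Omega(K)}$.

- At least $K(e^{-z}-\delta)$ of the $Z_u$ exceed $z$, by Hoeffding's inequality. Then $Z\le z$ forces $U>K(e^{-L}-\delta)$.
- The sum of $(\lambda/K)\psi_B(k/K)E_k$ over $k>K(e^{-L}-\delta)$ is at most $\lambda\int_{e^{-L}}^1\psi_B+(\rho+1)\delta$. This is a Chernoff bound: the weights are at most $\rho/K$, and the mean is at most $\lambda\int_{e^{-L}}^1\psi_B+\rho\delta+O(1/K)$.
- $\alpha R\le\delta$. By the exponential moments, this fails with probability at most $e^{O(K)-\Omega(n)}$.

If all three hold and $Z\le z$, then for large $n$
$$(1+cp)(Z+Z')+\alpha R\le\lambda T-2\delta+cp\lambda T\le\lambda T'.$$
This proves the bound on (7), uniformly over the groups. Since $L\le\lambda T=o(K)$, we get $P_{\rm M}\le(e^{(\rho+4)\delta}+o(1))e^{-L}$. Now let $\delta\to0$. ∎

### D. Proof of Theorem 3

Fix an allocation and a $b$-bit rule. Put $L=\ln(1/P_{\rm M})$, $\theta=t/T$ and $v_i=\theta w_i\le\kappa Nt$. As in Appendix B, $\lambda_iw_i\ge L$. Averaging with weights $\pi_i$ gives $L\le\lambda T$.

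Let $\mathcal E_i$ be the event that no update of $i$ generated in $[-v_i,0]$ is delivered by time 0, and that $i$ is not in service at time 0. If, in addition, no update of $i$ arrives in $(0,w_i-v_i]$, a violation occurs. Hence
$$e^{-L}\ge\Pr(\mathcal E_i)\,e^{-(1-\theta)\lambda_iw_i}. \tag{8}$$

*Step 1: checkpoints.* Let $\omega$ comprise the unlabeled arrival epochs, the ticks and the random bits. Given $\omega$, the source labels are i.i.d.

Put $m=\lfloor\delta^2N/(4\kappa)\rfloor$. A small $c$ forces $N$ to be large, so $m\ge1$. Cut the arrivals in $[-\kappa Nt,0]$ into $r$ consecutive segments, each of $m$ arrivals except the last, which has between $0$ and $m-1$. Then $\mathbb Er\le1+\lambda\kappa Nt/m$.

The *state* is the register together with the source and generation time of the update in service. Let $\sigma_0$ be the state at time $-\kappa Nt$. Let $\sigma_k$ be the state at checkpoint $k$, which is just before the first arrival of segment $k+1$, or at time 0 if there is no such arrival. Given $\omega$ and $\sigma_{k-1}$, the state $\sigma_k$ is a function of the labels in segment $k$. It takes at most $F=2^b(mN+2)$ values.

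Let $\mathcal G=(\omega,\sigma_0,\dots,\sigma_r)$. Fixing the states imposes a separate condition on each segment, so the segments remain independent given $\mathcal G$.

Let $q_{ik}$ be the probability, given $\mathcal G$, that an update of $i$ in segment $k$, generated in $[-v_i,0]$, is delivered by checkpoint $k$. It depends only on $\omega,\sigma_{k-1},\sigma_k$. Put $X_i=\sum_kq_{ik}$. Then $\mathbb EX_i$ is at most $v_i$ times the throughput of source $i$. By Lemma 1(ii) the total throughput is at most $\nu$, and $\pi_iv_i=t$. Therefore
$$\sum_i\pi_i\mathbb EX_i\le\nu t. \tag{9}$$

*Step 2: few of the $q_{ik}$ are large.* Call $i$ *light* if $\lambda_i\le\kappa\lambda/(\delta N)$. The other sources have total weight at most $\delta$.

Condition on $\omega$ and $\sigma_{k-1}$. For each possible value $s$ of $\sigma_k$, let $\mathcal H_s$ be the set of light sources with $q_{ik}>\delta$. Let $H_s$ count the arrivals of segment $k$ with label in $\mathcal H_s$. For fixed $s$, the count $H_s$ is binomial, so
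$$\mathbb Ee^{H_s}\le\exp\Big(\frac{(e-1)m\kappa|\mathcal H_s|}{\delta N}\Big)\le e^{\delta|\mathcal H_s|/2}.$$
Summing over $s$ gives $\mathbb E\exp(H_{\sigma_k}-\delta|\mathcal H_{\sigma_k}|/2)\le F$. A delivery requires an arrival, so $\mathbb E[H_{\sigma_k}\mid\sigma_k]\ge\delta|\mathcal H_{\sigma_k}|$. Jensen's inequality now gives $\mathbb E|\mathcal H_{\sigma_k}|\le(2/\delta)\ln F$.

Call $i$ *hidden* if it is light, is in service at none of the checkpoints $1,\dots,r$, and has $q_{ik}\le\delta$ for all $k$. This property is determined by $\mathcal G$. Draw $i$ independently from $\pi$. The probability $\eta$ that it is not hidden satisfies
$$\eta\le\delta+\frac\kappa N\Big(1+\frac{\lambda\kappa Nt}m\Big)\Big(1+\frac2\delta\ln F\Big)\le2\delta,$$
provided $c$ is small enough.

*Step 3: averaging.* For hidden $i$, conditional independence gives
$$\Pr(\mathcal E_i\mid\mathcal G)\ge\prod_k(1-q_{ik})\ge e^{-X_i/(1-\delta)}.$$
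Put $Z=X_i/(1-\delta)+(1-\theta)(\lambda_iw_i-L)$, which is nonnegative. By (8) and Jensen's inequality,
$$e^{-\theta L}\ge\mathbb E[e^{-Z};\,i\text{ hidden}]\ge(1-\eta)\,e^{-\mathbb EZ/(1-\eta)}.$$
Since $-(1-\eta)\ln(1-\eta)\le\eta$, we get $(1-\eta)\theta L\le\mathbb EZ+\eta$. By (9), $\mathbb EZ\le\nu t/(1-\delta)+(1-\theta)(\lambda T-L)$. Hence
$$L\le\lambda(T-t)+\frac{\nu t}{1-\delta}+\eta(1+\theta L).$$
The bounds $\theta L\le\lambda t$ and $\eta\le2\delta$ finish the proof. ∎

### E. Proof of Theorem 4

Part (i) follows from Proposition 1 and Theorem 3 with $t=T$. For part (ii), put $X=\lambda T-\ln(1/\varepsilon^*[b])$.

*Lower bound on $X$.* Theorem 1 and Proposition 1 give
$$X\ge\rho(1-\varepsilon^*[b])-o(1)\ge\rho(1-e^{-\nu T_0})-o(1).$$
This suffices when $N/b$ is below any given constant. Otherwise, apply Theorem 3 with $\delta=(\lambda-\nu)/(8\lambda)$ and $t=\min\{T,\,cN/(2(b+\ln N))\}$. It gives $X\ge(\lambda-\nu)t/2-1$. Since $T=o(N/\ln N)$, the value $t$ has the order of $\min\{T,N/b\}$. The two estimates together give the required lower bound.

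*Upper bound on $X$.* Trivially $X\le\lambda T$. It remains to prove $X=O(1+N/b)$ when $b\ge N/T$. Take
$$\lambda_i=\lambda\pi_i,\qquad c_0=\kappa(1+\rho),\qquad A=\lceil5+8c_0\rceil,\qquad J=\lfloor\min\{c_1b,N/2\}\rfloor,$$
where $c_1>0$ is a small constant. Then $J/\sqrt N\to\infty$.

*Step 1: the ticket rule.* Place the sources on a circle with a pointer. Exactly $J$ sources hold one ticket each. An arrival is admitted only if its source holds a ticket, and the server is either idle or serving the holder of a younger ticket.

At a delivery, the source gives up its ticket. The pointer then moves forward, one position at a time, to the next source without a ticket, which receives a new one. The *lag* of a ticket is the number of pointer moves since its issue, and a smaller lag means a younger ticket. If the lags sum to more than $AJ^2$, the rule *resets*: tickets with lags $0,\dots,J-1$ go to the sources at those distances behind the pointer.

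The pointer and the set of lags determine the holders and their order. The lags are distinct, so the number of register values is at most
$$\frac N{J!}\binom{AJ^2+J}J\le N\big(e^2(A+1)\big)^J.$$
This is at most $2^b$ for small $c_1$ and large $N$. We start this finite Markov chain from a reset state and use its long-run law.

*Step 2: resets are rare.* Among any $N$ consecutive moves without a reset, at most $J$ skip a source, because a skipped source held its ticket before these moves began. If $a$ deliveries cause $d$ moves, then $d\le a+J\lceil d/N\rceil$, so $d\le2a+2J$. A ticket that has survived $a$ deliveries therefore has lag at most $2a+3J$, even if a reset created it.

For the analysis, keep the tickets in $J$ cells, placing each new ticket in the freed cell. After any delivery, each cell is the next one freed with conditional probability at least $1/(c_0J)$. Indeed, it suffices that its holder arrives first among the holders and finishes before any further arrival.

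We can therefore couple the deliveries with i.i.d. marks in $\{0,1,\dots,J\}$, so that each mark $j\ge1$ has probability $1/(c_0J)$ and implies that cell $j$ is freed. Extend the marks to negative indices, and read them backward from any fixed delivery. While $k$ cells remain unseen, the wait $\Gamma_k$ for a new one is geometric with parameter $k/(c_0J)$. So the numbers of deliveries survived by the current tickets sum to at most
$$\sum_{k=1}^Jk\Gamma_k\le_{\rm st}J^2+c_0J\sum_{k=1}^JE_k,$$
with independent unit exponentials $E_k$.

Since $\Pr\{\sum_kE_k>4J\}\le2^Je^{-2J}\le e^{-J}$, a given delivery causes a reset with probability at most $e^{-J}$. Deliveries occur only at ticks, so the long-run reset rate is at most $\mu e^{-J}$. The probability of a reset in $[-w_i,0]$ is thus at most $\mu\kappa NTe^{-J}=o(e^{-\lambda T})$. We may now analyze this window with resets disabled, from an arbitrary state.

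*Step 3: obtaining a ticket.* Put $\gamma=\mu/(\mu-\lambda_i)=1+O(1/N)$. Let $\sigma$ be the first delivery epoch after $-w_i$ just after which source $i$ holds a ticket. It occurs within $N$ deliveries.

Given the past, the time to the next delivery is stochastically at most a sum of independent exponentials with rates $J\lambda_i/\kappa$ and $\mu$. Hence
$$\mathbb Ee^{\lambda_i(\sigma+w_i)}\le\gamma^N(1-\kappa/J)^{-N}=e^{O(N/J)}. \tag{10}$$

*Step 4: using the ticket.* At time $\sigma$ the server is empty, and fewer than $J$ tickets are older than that of $i$. Their service is unaffected by younger tickets. Each period in which they occupy the server is exponential with rate $\mu$ and retires one of them. So there are fewer than $J$ such periods, and their total length $H$ satisfies $\mathbb Ee^{\lambda_iH}\le\gamma^J$, given the past at $\sigma$.

Condition on these periods. The rest of $[\sigma,0]$ consists of at most $J$ intervals in which $i$ has top priority. In one of length $x$, source $i$ gets no delivery with probability
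$$\Pr\{\mathrm{Exp}(\lambda_i)+\mathrm{Exp}(\mu)>x\}\le\gamma e^{-\lambda_ix}.$$
Multiply over the intervals and average over $H$. Given the past at $\sigma$, source $i$ has no delivery in $(\sigma,0]$ with probability at most $\gamma^{2J}e^{\lambda_i\sigma}$. This bound also holds trivially if $\sigma>0$.

Any such delivery gives $\Delta_i(0)\le w_i$. By (10) and $\lambda_iw_i=\lambda T$, we obtain $P_{\rm M}\le e^{-\lambda T+O(N/J)}$. Finally, $N/J=O(1+N/b)$. ∎
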